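# The smallest backward error of a floating-point generalized Cholesky factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the leading block $A$ of a saddle point matrix $K$ is nearly singular, regularizing and rounding the generalized Cholesky factor gives a backward error of order $\sqrt u$, where $u$ is the unit roundoff. We ask how small the backward error can be over all triangular floating-point matrices. The order $\sqrt u$ is optimal in the worst case. It is not optimal for a fixed $K$ with singular $A$ that satisfies a generic condition on leading minors. For such a $K$, let $r$ be the nullity of $A$ and $n$ the order of the second diagonal block.

- If $r=1$, $n\ge2$ and a certain column has no zero entry, the minimum is $u^{n/(2n-1)+o(1)}$ for almost every second block.
- If $r\ge2$, it is $O(u^{2/3})$, uniformly over nearby matrices whose $r$ small eigenvalues of $A$ are comparable. This uniform bound is sharp when $r<n$.
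- If $r=n$, it is $O(u)$.

The constants depend on $K$, the exponent range is unbounded, and the constructions use higher precision.

*AMS classification:* 15A23; 65F05; 65G50; 11J13

*Keywords:* Generalized Cholesky factorization; Backward error; Static regularization; Diophantine approximation

## 1 Introduction

All matrices are real. We write $I_k$ for the identity of order $k$, and $A\succeq0$ ($A\succ0$) when $A$ is symmetric positive semidefinite (definite). Let $\mathcal K$ be the set of block matrices
$$
K=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix},\qquad A\in\mathbb R^{m\times m},\quad C\in\mathbb R^{n\times n},\quad A\succeq0,\quad C\succeq0. \tag{1.1}
$$
If $A\succ0$ and $B$ has full row rank, then $K$ has the generalized Cholesky factorization [1]
$$
K=LJL^T,\qquad J=\operatorname{diag}(I_m,-I_n), \tag{1.2}
$$
with $L$ lower triangular. For $n\le m$, the set $\mathcal K$ is the closure of this class.

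Li and Yang [2], building on Chang and Stehlé [3], gave rigorous bounds for the change in $L$ caused by a perturbation of $K$. One of their perturbation models is the backward error of the algorithm, which has size $u|L||L^T|$. In contrast to the positive definite case, this can be far larger than $u\|K\|_2$, because $L$ is unbounded as $A$ approaches singularity. The stability of such factorizations is analysed in [4]. The usual remedy that avoids pivoting is to regularize the matrix or to replace its small pivots [5–7]. A shift $\delta$ gives an error bound of order $\delta+u/\delta$, which is at best $\sqrt u$.

Merely rounding the exact factor can already cause an error of order $u\|L\|_2^2$, so this loss may look like an unavoidable cost of storing $L$. However, when $L$ is very sensitive, many different floating-point matrices are close to factors of matrices near $K$, and one of them may be much better than the rounded factor. We therefore study
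$$
\eta_u(K)=\inf\big\{\|K-LJL^T\|_2:\ L\text{ a nonsingular lower triangular floating-point matrix}\big\}. \tag{1.3}
$$
No algorithm that returns its factor in working precision can do better than $\eta_u(K)$. We know of no earlier study of this quantity.

We first show that the worst case of $\eta_u$ has order $\sqrt u$. We then consider matrices that are *regular of nullity $r$*. This means that $A$ has nullity $r$ and certain leading minors are nonzero, which for nonsingular $K$ can be arranged by reordering within the two blocks. For every such matrix $\eta_u(K)=o(\sqrt u)$, and the following holds.

- For $r=1$, under one more nonvanishing condition, $\eta_u(K)+u$ is equivalent to an explicit Diophantine quantity. For $n\ge2$ and almost every $C$, the exponent is $n/(2n-1)$.
- For $r\ge2$, the error is $O(u^{2/3})$. This also holds for nearby matrices with $A\succ0$, provided the $r$ small eigenvalues of $A$ are comparable. In that form the bound is sharp for $r<n$.
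- For $r=n$, the error is $O(u)$.

Thus, for $n\ge3$, a larger null space permits a smaller error than is typical for nullity one.

Improving on rounding to nearest has precedents. Gribonval, Mary and Riccietti [8] exploit the scaling freedom of a rank-one product, and our choice of column scalings in Section 4 is in that spirit. Lattice methods have been used to choose floating-point polynomial coefficients [9] and to round matrices adaptively [10]. These works do not address element growth.

Section 2 collects the tools and Section 3 treats the worst case. Section 4 deals with a fixed singular $A$, and Section 5 with several small eigenvalues. Section 6 gives concluding remarks.

## 2 Notation and basics

Let $u=2^{-p}$ with an integer $p\ge2$, and let
$$
\mathbb F=\{j2^e:\ j,e\in\mathbb Z,\ |j|\le1/u\}.
$$
Rounding to nearest, applied entrywise, satisfies $|\mathrm{fl}(x)-x|\le u|x|$. Two further facts follow from the definition.

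**(F1)** If $h$ is a power of two, every integer multiple of $h$ of modulus at most $h/u$ lies in $\mathbb F$.

**(F2)** For $\rho>0$, all elements of $\mathbb F$ of modulus at least $\rho$ are integer multiples of one power of two $h\ge u\rho$.

The signs of the columns of $L$ do not matter in (1.3). Also,
$$
|\eta_u(K)-\eta_u(K')|\le\|K-K'\|_2. \tag{2.1}
$$
As in [2], $\operatorname{up}(X)$ is the upper triangular part of $X$ with its diagonal halved. The letter $J$ denotes the signature matrix of the size required. For an $n\times r$ matrix $X$, we write $X_1$ for its first $r$ rows and $X_2$ for the remaining rows.

Fix $1\le r\le\min\{m,n\}$, and suppose that the leading block $A_0$ of $A$ of order $m-r$ is positive definite (no condition if $r=m$). Its Schur complement in $K$ is
$$
H=\begin{bmatrix}M&\hat B^T\\ \hat B&-\hat C\end{bmatrix},\qquad M\in\mathbb R^{r\times r},\quad M\succeq0,\quad \hat C\succeq0. \tag{2.2}
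$$
We call $K$ **regular of nullity $r$** if $M=0$ and all leading principal minors of $\hat B_1$ are nonzero.

If $K\in\mathcal K$ is nonsingular and $A$ has nullity $r\ge1$, a permutation within the first block gives $A_0\succ0$ and $M=0$. Then $\hat B$ has full column rank, and a permutation within the second block makes $K$ regular.

In Sections 4 and 5, the constants in $O(\cdot)$ and $\asymp$, and positive constants named $c$, may depend on a fixed regular matrix and on any stated parameters, but not on $u$. There $u$ is assumed small in terms of the same data.

The first lemma lets us assume $m=r$, in which case we drop the hats in (2.2).

**Lemma 2.1.** *Let $K_0$ be regular of nullity $r$. For $K\in\mathcal K$ near $K_0$, with Schur complement (2.2),*
$$
\eta_u(K)\le\eta_u(H)+cu,\qquad \eta_u(H)\le c\,\eta_u(K).
$$

*Proof.* The first $m-r$ Cholesky steps give $K=FF^T+(0\oplus H)$ with $F$ lower trapezoidal and bounded. Rounding $F$ proves the first inequality.

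The corresponding Schur complement of $LJL^T$ is $L'JL'^T$, where $L'$ is the trailing block of $L$. Schur complementation is Lipschitz near $K_0$, which proves the second inequality when $\eta_u(K)$ is small. Otherwise it follows from $\eta_u(H)\le\|H\|_2$. ∎

The second lemma shows that only $2r$ columns need care. Let $C^{(r)}$ denote the first $r$ columns of $C$.

**Lemma 2.2.** *Let $H_0$ be regular of nullity $r=m$, let $H\in\mathcal K$ be near $H_0$, and let $\eta\ge u$ be small. Suppose that $Z\in\mathbb F^{r\times r}$ and $X,V\in\mathbb F^{n\times r}$, where $Z$ and $V_1$ are nonsingular and lower triangular, satisfy*
$$
ZZ^T=M+O(\eta),\qquad XZ^T=B+O(\eta),\qquad VV_1^T-XX_1^T=C^{(r)}+O(\eta). \tag{2.3}
$$
*Then $\eta_u(H)=O(\eta)$.*

*Proof.* Put $F=\begin{bmatrix}Z&0\\X&V\end{bmatrix}$. Replace the trailing block of order $n-r$ of $FJF^T$ by that of $H$, and call the result $H'$. By (2.3), $H'=H+O(\eta)$.

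Let $-S'$ and $-S$ be the Schur complements of the leading blocks of order $2r$ in $H'$ and $H$. Then $H'=FJF^T-(0\oplus S')$. The leading block of order $2r$ of $H_0$ is nonsingular, so $S=O(1)$ and $S'=S+O(\eta)$.

If $M\succ0$, then $S$ is a Schur complement of $C+BM^{-1}B^T\succeq0$, so $S\succeq0$. By continuity this also holds for $M\succeq0$. Hence $S'+c\eta I\succ0$ for a suitable $c$. The Cholesky factor of this matrix is bounded, and rounding it supplies the last $n-r$ columns. ∎

We also need two known results on lattices. The first is the transference theorem [11]. The second is the nondivergence theorem of Kleinbock and Margulis [12, Theorem 5.2], specialized to polynomial maps, which satisfy its $(C,\alpha)$-good hypothesis.

**Lemma 2.3.** *(a) If every nonzero vector in the dual of a lattice $\Lambda\subset\mathbb R^k$ has length at least $\delta$, then every point of $\mathbb R^k$ is within $k/\delta$ of $\Lambda$.*

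*(b) Let $g(S)$, $S\in\mathbb R^d$, be invertible linear maps of $\mathbb R^k$ depending affinely on $S$. Let $\mathcal B\subset\mathbb R^d$ be a ball and $0<\rho\le1/k$. Suppose that $\sup_{S\in\mathcal B}\operatorname{covol}(g(S)\Delta)\ge\rho$ for every nonzero sublattice $\Delta\subseteq\mathbb Z^k$. Then, for $0<\delta\le\rho$, the proportion of $S\in\mathcal B$ for which $g(S)\mathbb Z^k$ has a nonzero vector shorter than $\delta$ is at most $c(\delta/\rho)^\alpha$. Here $c,\alpha>0$ depend only on $k$ and $d$.*

## 3 Backward error bounds in the worst case

Part (a) of the following theorem is the usual regularization argument. Part (b) shows that no other choice of floating-point factor improves its order in $u$.

**Theorem 3.1.** *(a) If $K\in\mathcal K$, $\|K\|_2\le1$ and $nu\le1$, then*
$$
\eta_u(K)\le7\sqrt{nu}+6(m+n)u.
$$

*(b) For every $u$ and all $m\ge n\ge1$, there is a $K\in\mathcal K$ with $A\succ0$, $B$ of full row rank, $\|K\|_2\le2$ and $\kappa_2(K)\le3$, such that $\eta_u(K)\ge\frac25\sqrt u$.*

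*Proof.* (a) For $\delta>0$, the exact factor of $K+\delta J$ satisfies
$$
\|L\|_F^2=\operatorname{tr}(A+\delta I)+\operatorname{tr}(C+\delta I)+2\operatorname{tr}\big(B(A+\delta I)^{-1}B^T\big). \tag{3.1}
$$
For $\delta\le1$ this is at most $2(m+n)+2n/\delta$. Rounding $L$ changes $LJL^T$ by at most $3u\|L\|_F^2$. Take $\delta=\sqrt{nu}$.

(b) Put $a=\sqrt u/2\le1/4$. Let $A=\operatorname{diag}(I_{m-1},a)$ and $C=ae_1e_1^T$, and let $B$ have rows $e_m^T,e_1^T,\dots,e_{n-1}^T$. Up to a permutation, $K$ is a direct sum of blocks
$$
\Sigma=\begin{bmatrix}a&1\\1&-a\end{bmatrix},\qquad \begin{bmatrix}1&1\\1&0\end{bmatrix},\qquad [1].
$$
This gives the bounds on $\|K\|_2$ and $\kappa_2(K)$.

Suppose that a floating-point $L$ has error $\eta<\frac25\sqrt u\le\frac15$. Let $\begin{bmatrix}z&0\\x&v\end{bmatrix}$ be its diagonal block in positions $m,m+1$. The leading block of order $m+1$ of $K$ is $I_{m-1}\oplus\Sigma$. Taking Schur complements in this block gives
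$$
\left\|\begin{bmatrix}z^2&zx\\zx&x^2-v^2\end{bmatrix}-\Sigma\right\|_2\le\eta+\frac{\eta^2}{1-\eta}<a.
$$
Hence $z^2<2a$, $|zx|>3/4$ and $0<v^2-x^2<2a$. By (F2), $|v|\ge(1+u)|x|$. Therefore
$$
u=4a^2>z^2(v^2-x^2)\ge2uz^2x^2>\tfrac98u,
$$
a contradiction. ∎

**Remark 3.1.** Let $K$ be regular, and let $L$ have a small error $\eta$. The first two relations in (2.3) then hold for the trailing block of $L$, so $\|L\|_2^2\ge c/\eta$. Thus $\eta+u\|L\|_2^2\ge c\sqrt u$. No bound of the form "perturbation plus $u\|L\|_2^2$" can therefore give the smaller errors obtained below.

## 4 Backward error bounds with a singular leading block

Let $K$ be regular of nullity $r$. Write $\hat B=YU$, with $Y$ unit lower trapezoidal and $U$ nonsingular and upper triangular. Let $\hat C_{11}$ and $\hat C_{21}$ be the upper and lower blocks of $\hat C^{(r)}$. Define $P\in\mathbb R^{n\times r}$ by
$$
P_1=\operatorname{up}(\hat C_{11})Y_1^{-T},\qquad P_2=(\hat C_{21}-Y_2P_1^T)Y_1^{-T}.
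$$
Then $P_1$ is upper triangular, and
$$
PY_1^T+YP_1^T=\hat C^{(r)}. \tag{4.1}
$$
Put $\theta^{(k)}=(P_{kk},\dots,P_{nk})^T$ for $k=1,\dots,r$. For any vector $\theta\in\mathbb R^l$, define
$$
\psi_u(\theta)=\inf_{0<s\le1}\Big\{\frac us+\operatorname{dist}(\theta,s\mathbb Z^l)\Big\}.
$$
This measures how well $\theta$ fits a grid that is not too fine. Clearly $u\le\psi_u(\theta)=O(\sqrt u)$.

**Theorem 4.1.** *If $K$ is regular of nullity $r$, then*
$$
\eta_u(K)\le c\max_{1\le k\le r}\psi_u(\theta^{(k)}). \tag{4.2}
$$
*In particular $\eta_u(K)=o(\sqrt u)$. If $r=n$, then $\eta_u(K)=O(u)$.*

*Proof.* Assume $m=r$, and let $\psi$ be the maximum in (4.2). Choose $s_k\in(0,1]$ and integers $z_{ik}$, $i\ge k$, such that
$$
u/s_k\le2\psi,\qquad |s_kz_{ik}-P_{ik}|\le2\psi.
$$
Let $\kappa=1+\max|Y_{ik}|$. Choose a power of two $h_k$ with $\kappa us_k\le h_k^2<4\kappa us_k$, and put $d_k=s_k/h_k$ and $D=\operatorname{diag}(d_k)$. Then
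$$
\kappa u\le h_k/d_k<4\kappa u,\qquad d_k^{-2}=O(\psi).
$$

Define $X$, $V$ and $Z$ as follows.

- For $i\ge k$, let $X_{ik}$ be a multiple of $h_k$ nearest to $d_kY_{ik}$, and let $V_{ik}=X_{ik}+h_kz_{ik}$.
- For $i<k$, let $X_{ik}=-\mathrm{fl}(P_{ik}/d_k)$ and $V_{ik}=0$.
- Let $Z=\mathrm{fl}(U^TD^{-1})$.

With $Q=V-X$, we obtain
$$
XD^{-1}=Y+O(\psi),\qquad QD=P+O(\psi),\qquad VD^{-1}=Y+O(\psi).
$$
So $V_1$ is nonsingular, and the entries $X_{ik},V_{ik}$ with $i\ge k$ have modulus at most $\kappa d_k\le h_k/u$. They lie in $\mathbb F$ by (F1).

Moreover $ZZ^T=O(\psi)$ and $XZ^T=(XD^{-1})(ZD)^T=B+O(\psi)$. Finally,
$$
VV^T-XX^T=(VD^{-1})(QD)^T+(QD)(XD^{-1})^T=YP^T+PY^T+O(\psi).
$$
Now (4.1) and Lemma 2.2 give (4.2).

For any $\theta\in\mathbb R^l$ and $\delta>0$, almost periodicity shows that the set of $t$ with $\operatorname{dist}(t\theta,\mathbb Z^l)\le\delta$ has bounded gaps. Choose such a $t=\sqrt{\delta/u}+O(1)$ and take $s=1/t$. This gives $\psi_u(\theta)\le(2+o(1))\sqrt{\delta u}$. Since $\delta$ is arbitrary, $\psi_u(\theta)=o(\sqrt u)$.

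If $r=n$, then $P=P_1$ is upper triangular, so each $\theta^{(k)}$ has at most one nonzero entry. It lies exactly on a fixed grid, and $\psi_u(\theta^{(k)})=O(u)$. ∎

For nullity one, this construction is optimal.

**Theorem 4.2.** *Let $K$ be regular of nullity one, and suppose that no entry of the column $\hat B$ is zero. Put $\theta=\theta^{(1)}$. Then*
$$
\eta_u(K)+u\asymp\psi_u(\theta). \tag{4.3}
$$
*If $n\ge2$ and $A,B$ are fixed, then for Lebesgue almost every $C\succeq0$,*
$$
\eta_u(K)=u^{\,n/(2n-1)+o(1)}\qquad(u\to0). \tag{4.4}
$$

*Proof.* By Theorem 4.1 and Lemma 2.1, it suffices for (4.3) to prove the lower bound when $m=1$. Write $B=b$. Equation (4.1) reads $\theta+\theta_1b/b_1=Ce_1$.

Let $L$ have error at most a small $\eta$, and let $\begin{bmatrix}z&0\\x&v\end{bmatrix}$ be its first two columns, with $x,v\in\mathbb F^n$. Choose signs so that $z>0$ and $v_1x_1\ge0$. Then
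$$
z^2\le\eta,\qquad zx=b+O(\eta),\qquad v_1v-x_1x=Ce_1+O(\eta).
$$
Put $w=(v-x)/z$. Since $v_1^2-x_1^2=O(1)$ and $|v_1+x_1|\ge|x_1|\ge c/z$, we have $w_1=O(1)$. Hence $zv_1=b_1+O(\eta)$. The identity
$$
v_1v-x_1x=(zv_1)\,w+w_1\,(zx)
$$
now gives first $w=O(1)$, and then $b_1w+w_1b=Ce_1+O(\eta)$. Therefore
$$
b_1w=\theta+O(\eta),\qquad zv=b+O(\eta).
$$

All entries of $x$ and $v$ thus have modulus at least $c/z$. By (F2), they are multiples of some $h\ge cu/z$. Hence $b_1w\in s\mathbb Z^n$, where $s=|b_1|h/z\ge cu/\eta$. If $s>1$, replace it by $s/\lceil s\rceil\ge1/2$. In either case $\psi_u(\theta)=O(\eta+u)$, which proves (4.3).

The map $C\mapsto\theta$ is affine and surjective. So for almost every $C$ we have $\theta=\theta_1(1,\vartheta^T)^T$ with $\theta_1\ne0$, where, for each $\delta>0$,
$$
\operatorname{dist}(q\vartheta,\mathbb Z^{n-1})\ge c_\delta\,q^{-1/(n-1)-\delta}\qquad(q=1,2,\dots). \tag{4.5}
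$$
This is the convergence case of Khintchine's theorem [13].

Suppose that $s(q,j)$, with $q\in\mathbb Z$ and $j\in\mathbb Z^{n-1}$, is at distance $e\le|\theta_1|/2$ from $\theta$. Then $1\le|q|=O(1/s)$ and $\|\vartheta-j/q\|_2=O(e)$. By (4.5), $e\ge cs^{n/(n-1)+\delta}$. This inequality is trivial if $e>|\theta_1|/2$. Minimizing over $s$ gives
$$
\psi_u(\theta)\ge cu^{n/(2n-1)+O(\delta)}.
$$

Conversely, put $N=u^{-(n-1)/(2n-1)}$. Dirichlet's theorem gives $1\le q\le N$ with $\operatorname{dist}(q\vartheta,\mathbb Z^{n-1})=O(N^{-1/(n-1)})$. Then (4.5) forces $q\ge cN^{1-O(\delta)}$. Taking $s=|\theta_1|/q$ yields
$$
\psi_u(\theta)=O\big(uN+N^{-1/(n-1)}/q\big)=O\big(u^{n/(2n-1)-O(\delta)}\big).
$$
Since $n/(2n-1)<1$, the term $u$ in (4.3) is negligible, and (4.4) follows. ∎

**Remark 4.1.** If $\vartheta$ is badly approximable, that is, if (4.5) holds with $\delta=0$, the proof gives $\eta_u(K)\asymp u^{n/(2n-1)}$. If $\theta$ is a multiple of an integer vector, then $\eta_u(K)=O(u)$. The attainable error therefore depends on arithmetic properties of $K$ that no condition number detects.

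**Remark 4.2.** By (2.1), the conclusions of Theorems 4.1 and 4.2 hold for all matrices within $O(u)$ of $K$. These include matrices whose leading block is positive definite but numerically singular.

## 5 Backward error bounds with several small eigenvalues

Let $\lambda_1(A)\le\lambda_2(A)\le\cdots$ be the eigenvalues of $A$. The main theorem of this section needs no Diophantine hypothesis.

**Theorem 5.1.** *Let $K_0$ be regular of nullity $r\ge2$, and let $\gamma\ge1$. There are $c,\varepsilon_0,u_0>0$ such that*
$$
\eta_u(K)\le c\,u^{2/3}
$$
*for all $u\le u_0$ and all $K\in\mathcal K$ with $\|K-K_0\|_2\le\varepsilon_0$ and $\lambda_r(A)\le\gamma\lambda_1(A)$.*

In particular, the bound holds for $K_0+\mu\operatorname{diag}(I_m,0)$, uniformly in $0\le\mu\le\varepsilon_0$.

The large columns of the factor form two groups of $r$, which differ approximately by an orthogonal matrix $\Omega$. For $r\ge2$, a small change in $A$ moves $\Omega$. The next lemma chooses $\Omega$ so that the two floating-point grids interlace finely. In this section vectors are rows.

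**Lemma 5.1.** *Let $r\ge2$ and $0<\sigma\le1$. There is a constant $c=c(r,\sigma)$ with the following property. For every orthogonal $\Omega_0\in\mathbb R^{r\times r}$ and all $1\le t\le R$, there is an orthogonal $\Omega$ with $\|\Omega-\Omega_0\|_2\le\sigma t/R$ such that, for all $y,w\in\mathbb R^r$, some $x,v\in\mathbb Z^r$ satisfy*
$$
\|x-y\|_2\le cR,\qquad \|v-x\Omega-w\|_2\le c/t.
$$

*Proof.* The lattice $\{(x/R,\ t(v-x\Omega)):x,v\in\mathbb Z^r\}$ has the dual
$$
\Lambda^*=\{(R(v\Omega^T-x),\ v/t):x,v\in\mathbb Z^r\}.
$$
By Lemma 2.3(a), it suffices to choose $\Omega$ so that the nonzero vectors of $\Lambda^*$ have length at least a constant $\delta(r,\sigma)>0$.

Let $\mathcal B$ be the ball of skew-symmetric matrices $S$ with $\|S\|_F\le\sigma/2$. For $S\in\mathcal B$, put
$$
S'=(t/R)S,\qquad \Omega=\Omega_0(I+S')(I-S')^{-1}.
$$
Then $\Omega$ is orthogonal and $\|\Omega-\Omega_0\|_2\le\sigma t/R$. Define linear maps of $\mathbb R^{2r}$ by
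$$
g_0(x,v)=\big(v+x\Omega_0,\ (R/t)(v-x\Omega_0)\big),\qquad \nu_S(\xi,\zeta)=(\xi,\zeta-\xi S),\qquad a(\xi,\zeta)=(\xi/t,t\zeta).
$$
Their composition $g(S)=a\,\nu_S\,g_0$ satisfies
$$
g(S)(x,v)=\big((v+x\Omega_0)/t,\ R(v-x\Omega)(I-S')\big).
$$
Since $\|x\|_2\le\|v\|_2+\|v-x\Omega\|_2$, this vector is at most four times as long as the corresponding vector of $\Lambda^*$. It is therefore enough to verify the hypothesis of Lemma 2.3(b) with $\rho=\rho(r,\sigma)$.

The map $g_0$ does not shorten any vector, so it does not decrease covolumes. Nonzero sublattices of $\mathbb Z^{2r}$ have covolume at least one. Hence it remains to prove that, on every exterior power $\bigwedge^k\mathbb R^{2r}$,
$$
\sup_{S\in\mathcal B}\|a\,\nu_S\,\omega\|\ge\rho\|\omega\|. \tag{5.1}
$$
This is a linear expansion estimate of the kind used by Shah [14]. We give a direct proof.

Let $\mathcal H$ be the derivation induced by $(\xi,\zeta)\mapsto(-\xi,\zeta)$. Let $\Pi$ be the orthogonal projection onto the sum of its eigenspaces with nonnegative eigenvalues. Since $a=t^{\mathcal H}$ and $t\ge1$, we have $\|a\nu_S\omega\|\ge\|\Pi\nu_S\omega\|$. So (5.1) follows if the seminorm $\sup_{S\in\mathcal B}\|\Pi\nu_S\omega\|$, which depends only on $r$, $k$ and $\sigma$, is a norm.

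Let $E$ be its kernel. Because $\nu_S\omega$ is polynomial in $S$, each $\omega\in E$ satisfies $\Pi\nu_S\omega=0$ for all skew-symmetric $S$. Since $\nu_S\nu_{\tilde S}=\nu_{S+\tilde S}$, the space $E$ is invariant under every $\nu_S$. It is therefore invariant under the commuting nilpotent derivations $N_S$ induced by $(\xi,\zeta)\mapsto(0,-\xi S)$.

If $E\ne0$, these derivations have a common null vector $\omega\ne0$ in $E$. As $\Pi\omega=0$, we have $\langle\mathcal H\omega,\omega\rangle<0$. Now let $S$ run over the matrices $E_{ij}-E_{ji}$, $i<j$, where the $E_{ij}$ are the matrix units. Then $\sum S^TS=(r-1)I$, and so
$$
\sum_S(N_SN_S^*-N_S^*N_S)=(r-1)\mathcal H.
$$
This identity holds on $\mathbb R^{2r}$, and hence on its exterior powers. It gives
$$
(r-1)\langle\mathcal H\omega,\omega\rangle=\sum_S\|N_S^*\omega\|^2\ge0,
$$
which is a contradiction because $r\ge2$. ∎

*Proof of Theorem 5.1.* Near $K_0$, the matrix $A$ is congruent to $A_0\oplus M$ through a matrix that is bounded together with its inverse. So the $r$ smallest eigenvalues of $A$ are comparable with those of $M$, and $\lambda_r(M)\le c\lambda_1(M)$. By Lemma 2.1 we may assume $m=r$.

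Put $\eta=u^{2/3}$ and replace $H$ by $H+\eta J$, which costs $\eta$ by (2.1). Now $\varepsilon=\lambda_1(M)\ge\eta$, and $M=\varepsilon WW^T$ with $W$ lower triangular and $W,W^{-1}=O(1)$.

If $\varepsilon\ge u^{1/3}$, the exact factor has $\|L\|_F^2=O(1/\varepsilon)$, as in (3.1). Rounding it gives an error $O(u/\varepsilon)=O(\eta)$. So assume $\eta\le\varepsilon<u^{1/3}$, and put $R=u^{-1/3}$ and $t=1/(\varepsilon R)$. Then
$$
1\le t\le R,\qquad t/R=\eta/\varepsilon,\qquad uR=\eta,\qquad u/t=\varepsilon\eta. \tag{5.2}
$$

*Step 1: choice of $\Omega$.* By regularity, $B_1$ has an LU factorization $B_1=L_BU_B$ whose factors and their inverses are $O(1)$. Choose an orthogonal $\Omega_0$ such that $L_0=B_1W^{-T}\Omega_0$ is lower triangular. Then
$$
\Omega_0=(W^TU_B^{-1})(L_B^{-1}L_0)
$$
is a product of an upper and a lower triangular matrix, both bounded together with their inverses.

Take $\Omega$ from Lemma 5.1, with $\sigma$ a sufficiently small constant. The upper–lower factorization persists under this perturbation and is Lipschitz. Thus $\Omega=U'L'$, where $U'$ is upper and $L'$ is lower triangular, both are bounded together with their inverses, and $U'=W^TU_B^{-1}+O(t/R)$. Put
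$$
\widetilde W=(U'U_B)^T,\qquad Y=B\widetilde W^{-T}\Omega .
$$
Then $\widetilde W$ is lower triangular. Also $Y=O(1)$, and $Y_1=L_BL'$ is lower triangular with diagonal bounded away from zero. By (5.2),
$$
\varepsilon\widetilde W\widetilde W^T=M+O(\eta),\qquad B=Y\Omega^T\widetilde W^T. \tag{5.3}
$$

*Step 2: the grid.* Let $\kappa\ge1+\|Y\|_2$ be a constant. Choose $h\in[\kappa u,2\kappa u)$ so that $h/\sqrt\varepsilon$ is a power of two. By (F1), any multiple of $h$ of modulus at most $\kappa$ lies in $\mathbb F$ after division by $\sqrt\varepsilon$. By Lemma 5.1 and (5.2), for all $y,w\in\mathbb R^r$ there are $x,v\in h\mathbb Z^r$ with
$$
x=y+O(\eta),\qquad v-x\Omega=w+O(\varepsilon\eta). \tag{5.4}
$$

*Step 3: the rows.* Let $y_i$ be the rows of $Y$. For $i=1,\dots,n$ in turn, we construct $x_i,v_i\in h\mathbb Z^r$, with $v_i$ supported on the first $k=\min\{i,r\}$ coordinates, such that
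$$
x_i\Omega=y_i+O(\eta),\qquad q_i:=v_i-x_i\Omega=O(\varepsilon), \tag{5.5}
$$
$$
v_i\cdot v_j-x_i\cdot x_j=\varepsilon C_{ij}+O(\varepsilon\eta)\qquad(j\le k). \tag{5.6}
$$
Suppose the earlier rows have been constructed. Choose $w=O(\varepsilon)$, supported on the first $k$ coordinates, to solve
$$
w\cdot v_j+y_i\cdot q_j=\varepsilon C_{ij}\qquad(j<i,\ j\le r),
$$
and, if $i\le r$, also
$$
2\,w\cdot y_i+w\cdot w=\varepsilon C_{ii}.
$$
The linear equations form a triangular system. Its diagonal is bounded away from zero, since $v_j=y_j+O(\varepsilon)$. The last equation is a quadratic in the $i$th coordinate of $w$. It has a root $O(\varepsilon)$, because $Y_{ii}$ is bounded away from zero and $\varepsilon$ is small.

Apply (5.4) to this $w$ and to $y=y_i\Omega^T$. Let $x_i=x$, and obtain $v_i$ by setting the last $r-k$ coordinates of $v$ to zero. The first $k$ coordinates of $q_i$ are those of $w+O(\varepsilon\eta)$. The others are coordinates of $-x_i\Omega$ at which $y_i$ vanishes, so they are $O(\eta)$. This proves (5.5).

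For $j<i$ and $j\le r$, the support of $v_j$ lies in the first $k$ coordinates. Hence
$$
v_i\cdot v_j-x_i\cdot x_j=q_i\cdot v_j+(x_i\Omega)\cdot q_j=w\cdot v_j+y_i\cdot q_j+O(\varepsilon\eta).
$$
For $j=i\le r$, using $\eta^2\le\varepsilon\eta$,
$$
v_i\cdot v_i-x_i\cdot x_i=2q_i\cdot(x_i\Omega)+q_i\cdot q_i=2\,w\cdot y_i+w\cdot w+O(\varepsilon\eta).
$$
This proves (5.6).

Finally, let $X$ and $V$ have rows $x_i/\sqrt\varepsilon$ and $v_i/\sqrt\varepsilon$, and let $Z=\mathrm{fl}(\sqrt\varepsilon\,\widetilde W)$. By (5.5) and Step 2, these are floating-point matrices and $V_1$ is nonsingular. Relations (5.3), (5.5) and (5.6) give (2.3), and Lemma 2.2 completes the proof. ∎

The exponent in Theorem 5.1 cannot be increased.

**Theorem 5.2.** *Let $2\le r<n$ and $m\ge r$. There are matrices $K_\varepsilon\in\mathcal K$, depending affinely on $\varepsilon\in[0,1]$, such that $K_0$ is regular of nullity $r$, the leading block of $K_\varepsilon$ has $\lambda_1=\dots=\lambda_r=\varepsilon$, and, for small $u$,*
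$$
\eta_u(K_\varepsilon)\ge c\,u^{2/3}\qquad\text{when }\ \varepsilon=u^{2/3}/3.
$$

*Proof.* Take $K_\varepsilon=I_{m-r}\oplus H$, where the blocks of $H$ are as follows.

- $M=\varepsilon I_r$.
- $B_1$ is lower triangular, with all entries on and below the diagonal equal to one. Row $r+1$ of $B$ is $(1+\varepsilon,1,\dots,1)$, and any further rows are zero.
- $C$ is the identity, except for the block $\begin{bmatrix}1&1\\1&2\end{bmatrix}$ in positions $r,r+1$.

By Lemma 2.1, it suffices to bound $\eta_u(H)$ from below. Suppose that a floating-point $L$ with positive diagonal has error at most $\delta\varepsilon$, where $\delta$ is a small constant. Write its first $2r$ columns as $\begin{bmatrix}Z&0\\X&V\end{bmatrix}$.

From (2.3) and the local Lipschitz continuity of the Cholesky factor, we obtain successively
$$
Z/\sqrt\varepsilon=I+O(\delta),\qquad \sqrt\varepsilon X=B+O(\delta),\qquad \varepsilon VV_1^T=BB_1^T+O(\delta+\varepsilon),\qquad \sqrt\varepsilon V=B+O(\delta+\varepsilon).
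$$
Thus every entry in rows $r$ and $r+1$ of $[X\ \ V]$ is at least $1/(2\sqrt\varepsilon)$. Let $w$ be row $r+1$ minus row $r$. By (F2), there is an $h$ such that
$$
wJw^T\in h^2\mathbb Z,\qquad h^2\ge\frac{u^2}{4\varepsilon}=\frac{27}4\varepsilon^2. \tag{5.7}
$$

Let $L_0$ be the leading block of $L$ of order $2r$. Put $G=L_0JL_0^T$ and $g=wJL_0^T$, so that $wJw^T=gG^{-1}g^T$. The vector $g$ is the difference of rows $2r+1$ and $2r$ of $LJL^T$, restricted to the first $2r$ columns. Therefore
$$
g=\varepsilon\big((1,0,\dots,0)+O(\delta)\big),\qquad G=\begin{bmatrix}0&B_1^T\\B_1&-I_r\end{bmatrix}+O(\varepsilon).
$$
The leading $r\times r$ block of $G^{-1}$ is $(B_1^TB_1)^{-1}+O(\varepsilon)$, and its first entry is $1+O(\varepsilon)$. Hence $wJw^T=\varepsilon^2(1+O(\delta+\varepsilon))$. For small $\delta$ and $u$, this lies strictly between $0$ and $2\varepsilon^2$, contradicting (5.7). ∎

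**Remark 5.1.** For $n\ge3$ we have $n/(2n-1)<2/3$. So by (4.4), Theorem 5.1 is false for $r=1$. The proof breaks down because a one-dimensional orthogonal matrix cannot be moved continuously.

**Remark 5.2.** Theorem 5.1 improves the bound $O(\sqrt u)$ from regularization [5–7] to $O(u^{2/3})$, without changing the elimination order of a regular matrix. Only $2r$ columns need special treatment. The proof of Lemma 5.1 shows that, for a suitable constant $c$, a uniformly random $S\in\mathcal B$ gives an admissible $\Omega$ with probability at least $1/2$. Each row then requires one closest vector computation in a lattice of dimension $2r$.

## 6 Concluding remarks

Element growth alone does not determine the backward error that a floating-point generalized Cholesky factor can attain. The order $\sqrt u$ is unavoidable in the worst case. For regular matrices, the nullity of $A$ and the arithmetic of the entries lead to the exponents $n/(2n-1)$, $2/3$ and $1$, under the hypotheses of Theorems 4.2, 5.1 and 4.1, respectively.

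The results are asymptotic in $u$ for fixed dimensions, and we have not optimized the constants. They concern the stored factor, whose construction needs higher precision. Triangular solves in working precision may reintroduce errors of order $u\|L\|_2^2$, so the natural use is a factor stored in low precision and applied in higher precision. We have not determined the exponent for a typical fixed matrix with $2\le r<n$, or the behaviour when the small eigenvalues of $A$ have widely different sizes.
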